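# On the Price of the Trade-Off in Dirichlet Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network is often learned with one Dirichlet prior that both selects the graph and smooths the parameters. Steck and Jaakkola proposed tuning its scale parameter $\alpha$ for predictive accuracy. We determine how much such tuning can achieve in the worst case. Consider a fixed discrete domain, joint probabilities bounded away from zero, a fixed prior over graphs, and a uniform (or product) prior mean. Let $\Delta$ be the difference in dimension between the complete and the empty graph. We show that the worst-case Kullback–Leibler risk at sample size $N$ is at least $(\frac14-o(1))\Delta\log N/N$, *even if $\alpha$ is chosen with knowledge of both the data and the true distribution*. This bound is attained by $\alpha=\sqrt N$ and by leave-one-out cross-validation. Maximizing the marginal likelihood over $\alpha$ gives exactly twice the constant, as does any fixed $\alpha$. Separate scales for structure and parameters remove the logarithm. In a growing domain with zero probabilities the gap is larger: we give a distribution on $n$ binary variables for which every $\alpha$ leaves a constant loss at $N\sim n^2$, although the complete graph learns it once $N\gg n\log n$.

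## 1 Introduction

The Dirichlet prior of a Bayesian network has two tasks. It smooths the conditional probabilities, and it sets the penalty that the marginal likelihood charges for an edge. Steck and Jaakkola [9] observed that its scale parameter $\alpha$ acts on these two in opposite directions. They suggested balancing them by cross-validation or by maximizing $p(D|\alpha)$. Later work documented the sensitivity of the learned graph to $\alpha$ [7], approximated the optimal value [8], expanded the score asymptotically [12, 13], and exhibited anomalies on sparse data [6, 11]. To our knowledge, no lower bound has been given on the predictive loss that remains after the *best* choice of $\alpha$.

The closest results come from the general theory of model selection. BIC, and Bayes factors with a *fixed* prior, miss the minimax rate $1/N$ by a factor $\log N$ [2, 14]. In regression, every *consistent* selection rule misses it by an unbounded factor [5, 15], and for two nested exponential families a consistent rule can reduce the factor to $\log\log N$ [14]. These results do not cover a freely tuned $\alpha$, since the prior is then not fixed and the selection need not be consistent. Indeed, a prior in regression can be calibrated to rank models like AIC [3], so one might expect tuning to remove the logarithm.

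We show that, in a fixed domain with probabilities bounded away from zero, tuning can halve the worst-case risk and can do no better (Section 3). Leave-one-out cross-validation realizes this gain, while the marginal likelihood realizes none of it. Section 4 gives an example in a growing domain where the loss under the best $\alpha$ has an explicit limit, and tuning gains nothing.

## 2 Loss of the Regularized Model

We first collect notation and elementary estimates. There are $n\ge2$ variables, $X_i$ has $|X_i|\ge2$ states, and the data $D$ are $N$ complete i.i.d. observations from a distribution $P$. In a directed acyclic graph $m$, the parents $\Pi_i$ of $X_i$ have $|\Pi_i|$ joint states $\pi_i$. The number of parameters is $d_m=\sum_i(|X_i|-1)|\Pi_i|$. The subscripts $0$ and $*$ refer to the empty graph and a complete graph, and

$$\Delta=d_*-d_0=\prod_i|X_i|-1-\sum_i(|X_i|-1).$$

As in [4, 9], the conditional distributions have independent Dirichlet priors with hyper-parameters $\alpha\, q(x_i,\pi_i)$. Unless stated otherwise, the *prior mean* $q$ is a fixed, strictly positive product distribution. Uniform $q$ gives the BDeu score. The prior $p(m)$ is fixed and strictly positive.

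Let $f$ be the empirical distribution, and put

$$u^\alpha=(1-w)f+wq,\qquad w=\frac{\alpha}{N+\alpha}. \tag{1}$$

For a distribution $u$, write $u_m(x)=\prod_i u(x_i|\pi_i)$. The network with graph $m$ and posterior mean parameters is $u^\alpha_m$, and this is also the predictive distribution $p(\cdot|D,m,\alpha)$. Let $\hat m(\alpha)$ maximize $p(m|D,\alpha)$, with ties broken by a fixed ordering of the graphs. The *learned network* and the *model average* are

$$Q_\alpha=u^\alpha_{\hat m(\alpha)},\qquad \bar Q_\alpha=\sum_m p(m|D,\alpha)\,u^\alpha_m. \tag{2}$$

With $H$ denoting entropy, the misfit of a graph is $I_m(u)=\mathrm{KL}(u\|u_m)=\sum_iH_u(X_i|\Pi_i)-H(u)$. If $Q$ factorizes according to $m$, then

$$\mathrm{KL}(P\|Q)=I_m(P)+\sum_i\sum_{\pi_i}P(\pi_i)\,\mathrm{KL}\big(P(X_i|\pi_i)\,\|\,Q(X_i|\pi_i)\big). \tag{3}$$

In Sections 2 and 3 the domain is fixed. We fix $0<\eta<\min_xq(x)$ and let $\mathcal P=\{P:\min_xP(x)\ge\eta\}$. The *worst-case risk* of an estimate $Q$ is

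$$R_N(Q)=\sup_{P\in\mathcal P}E\,\mathrm{KL}(P\|Q).$$

Implied constants never depend on $N$, $\alpha$, $D$ or $P\in\mathcal P$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm on vectors.

For distributions bounded below by a positive constant, $\mathrm{KL}(u\|v)\asymp|u-v|^2$. The identity $\mathrm{KL}(u\|Q)-\mathrm{KL}(v\|Q)=\mathrm{KL}(u\|v)+\sum_x(u-v)\log(v/Q)$ then gives

$$\mathrm{KL}(u\|Q)=\mathrm{KL}(v\|Q)+O\Big(|u-v|^2+|u-v|\sqrt{\mathrm{KL}(v\|Q)}\Big). \tag{4}$$

Call the data *regular* if $\min_xf(x)\ge\eta/2$. By Hoeffding's inequality this fails with probability $O(e^{-N\eta^2/2})$. Let $Q=u^\alpha_m$, where $m$ and $\alpha\ge1/N$ may depend on the data. Its loss is always $O(\log N)$, and on regular data $Q$ is bounded below by a constant. Since $E|f-P|^2\le1/N$, Eq. 4 and the Cauchy–Schwarz inequality show, for $b\ge1$, that

$$E\big[N\,\mathrm{KL}(f\|Q)\,\mathbf 1_{\rm regular}\big]\le b\quad\Longrightarrow\quad N\,E\,\mathrm{KL}(P\|Q)\le b+O(\sqrt b). \tag{5}$$

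In particular, the complete graph with $\alpha=1$ has risk $O(1/N)$.

We also need an expansion of the marginal likelihood. It is of the kind given in [12, 13], and we derive it because it must hold uniformly in $\alpha$. By [4],

$$p(D|m,\alpha)=\frac{Z_m(N+\alpha,u^\alpha)}{Z_m(\alpha,q)},\qquad Z_m(s,u)=\prod_i\prod_{\pi_i}\frac{\prod_{x_i}\Gamma(s\,u(x_i,\pi_i))}{\Gamma(s\,u(\pi_i))}. \tag{6}$$

Stirling's formula and $\Gamma(a)\sim1/a$ as $a\to0$ give, uniformly in $a>0$,

$$\log\Gamma(a)=a\log a-a+\xi(a)+O(1),\qquad \xi(a)=\tfrac12\log\frac{1+a}{a^2}. \tag{7}$$

The function $\xi$ is decreasing, and $\xi(a/r)\le\xi(a)+\log r$ for $r\ge1$. Hence, for $u$ bounded below and all $s>0$,

$$\log Z_m(s,u)=-s\,[H(u)+I_m(u)]+d_m\,\xi(s)+O(1). \tag{8}$$

Define the *penalty per parameter* $\lambda(\alpha)=\frac12\log(1+N/\alpha)+\frac12\log(1+1/\alpha)$, which decreases in $\alpha$. As $q$ is a product, $I_m(q)=0$ for every $m$. On regular data, Eqs. 6 and 8 thus yield

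$$\log\frac{p(m|D,\alpha)}{p(m'|D,\alpha)}=(N+\alpha)\big[I_{m'}(u^\alpha)-I_m(u^\alpha)\big]-(d_m-d_{m'})\lambda(\alpha)+O(1), \tag{9}$$

$$-\log p(D|m,\alpha)-NH(f)=N\,\mathrm{KL}(f\|u^\alpha_m)+\alpha\,\mathrm{KL}(q\|u^\alpha_m)+d_m\lambda(\alpha)+O(1). \tag{10}$$

Comparing $\hat m(\alpha)$ with a complete graph in Eq. 9 gives

$$(N+\alpha)\,\mathrm{KL}(u^\alpha\|Q_\alpha)\le\Delta\,\lambda(\alpha)+O(1). \tag{11}$$

These estimates remain valid if $\eta/2$ is replaced by $\eta/4$ in the definition of regular data.

## 3 Price of the Trade-Off

A constant penalty per parameter, as in AIC, requires $\alpha$ to be at least of order $N$. But the prior can bias the parameters by an amount of order $w$, at a loss of order $w^2$. This bias becomes too costly once $\alpha\gg\sqrt{N\log N}$, and at that point the penalty is still about $\frac14\log N$. We now make this conflict precise.

### 3.1 Arbitrary Scale-Parameter

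We first allow $\alpha$ to be chosen in hindsight, with the true distribution known.

**Proposition 1:** *Under the assumptions of Section 2, let $0<\beta\le\frac12$ and $0<\gamma<(1-\beta)/2$. There are distributions $P_N\in\mathcal P$, converging to some $P^\circ\ne q$, such that for data from $P_N$, with probability tending to one,*

$$\inf_{0<\alpha\le N^\beta}\mathrm{KL}(P_N\|Q_\alpha)\ \ge\ (\gamma-o(1))\,\frac{\Delta\log N}{N}. \tag{12}$$

*If $\beta=\frac12$, the infimum may be taken over all $\alpha>0$. Consequently,*

$$\sup_{P\in\mathcal P}E\,\inf_{\alpha>0}\mathrm{KL}(P\|Q_\alpha)\ \ge\ \Big(\frac14-o(1)\Big)\frac{\Delta\log N}{N}. \tag{13}$$

*All of this also holds for the model average $\bar Q_\alpha$.*

As in the usual analysis of Hodges' estimator (cf. [5, 15]), we place the truth just below the threshold of detection. Two further things must be arranged. The dependence must be hidden from *every* graph at once. In addition, smoothing must not create dependence, which it generally does [8].

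*Construction.* Choose a product distribution $P^\circ$ with $\min P^\circ>\eta$ that differs from $q$ in the marginal of $X_1$ and in no other marginal. Then $P^w=(1-w)P^\circ+wq$ is a product distribution for every $w\in[0,1]$.

Equip functions of $x$ with the inner product $\langle g,h\rangle=\sum_xP^\circ gh$ and its norm $\|\cdot\|$. For each $i$, choose an orthonormal basis $\chi_{i,0}=1,\chi_{i,1},\dots,\chi_{i,|X_i|-1}$ of the functions of $x_i$. The products $\chi_j=\prod_i\chi_{i,j_i}$ form an orthonormal basis. Let $S(j)=\{i:j_i\ne0\}$. Exactly $\Delta$ indices have $|S(j)|\ge2$. Define

$$h=\sum_{|S(j)|\ge2}\chi_j,\qquad \varepsilon^2=\frac{2\gamma\log N}{N},\qquad P_N=P^\circ(1+\varepsilon h). \tag{14}$$

For large $N$ we have $P_N\in\mathcal P$. Its single-variable marginals are those of $P^\circ$. For any distributions $P,Q$ within $O(\varepsilon)$ of $P^\circ$, Taylor expansion gives

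$$\mathrm{KL}(P\|Q)=\tfrac12\big\|(P-Q)/P^\circ\big\|^2+O(\varepsilon^3). \tag{15}$$

In particular, $I_0(P_N)=\mathrm{KL}(P_N\|P^\circ)=(1+o(1))\Delta\varepsilon^2/2$, which is the right-hand side of Eq. 12.

*Dependence captured by a graph.* Let $J_m$ consist of the indices $j$ with $|S(j)|\ge2$ and $i\in S(j)\subseteq\{i\}\cup\Pi_i$ for some $i$. (These sets $S(j)$ make up the characteristic imset of $m$ [10].) By acyclicity, $i$ is unique. Therefore

$$|J_m|=\sum_i(|X_i|-1)(|\Pi_i|-1)=d_m-d_0.$$

Let $u=P^\circ(1+g)$ be a distribution with $g=\sum_jg_j\chi_j$ small. The divergence between the marginals of $u$ and $P^\circ$ on a set $S$ of variables is $\frac12\sum_{S(j)\subseteq S}g_j^2+O(\|g\|^3)$. Since $P^\circ$ is a product, the mutual information of $X_i$ and $\Pi_i$ under $u$ is this divergence for $\{i\}\cup\Pi_i$, minus those for $\{i\}$ and $\Pi_i$. Summing over $i$ gives

$$I_0(u)-I_m(u)=\tfrac12\sum_{j\in J_m}g_j^2+O(\|g\|^3). \tag{16}$$

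From now on we assume

$$|f-P_N|\le N^{-1/2}(\log N)^{1/4}=o(\varepsilon). \tag{17}$$

By Chebyshev's inequality this has probability tending to one. For large $N$ it implies that the data are regular.

*Large $\alpha$.* For every $\alpha$ we have $|u^\alpha-P^w|\le|f-P^\circ|=O(\varepsilon)$. The map $u\mapsto u_m$ is Lipschitz on distributions bounded below, and it fixes the product $P^w$. Hence

$$|u^\alpha_m-P^w|=O(\varepsilon)\quad\text{for all }m\text{ and }\alpha. \tag{18}$$

For any mixture $Q$ of the networks $u^\alpha_m$ over $m$, it follows that $|Q-P_N|\ge w|q-P^\circ|-O(\varepsilon)$. So there is a constant $B$ such that $w\ge B\varepsilon$ implies $\mathrm{KL}(P_N\|Q)\ge\Delta\varepsilon^2/2$.

*Small $\alpha$.* Now let $w<B\varepsilon$. Then $\alpha=O(\sqrt{N\log N})$, so $N+\alpha\sim N$ and $\lambda(\alpha)\ge(\frac14-o(1))\log N$. If $\alpha\le N^\beta$, we also have $\lambda(\alpha)\ge\frac{1-\beta}2\log N$. In each case of the proposition, therefore, $\lambda(\alpha)\ge\gamma'\log N$ for a fixed $\gamma'>\gamma$ and large $N$.

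By Eqs. 1, 14 and 17, $u^\alpha=P^\circ(1+g)$ with

$$g=\varepsilon h+w\,(q/P^\circ-1)+o(\varepsilon).$$

The middle term is $O(\varepsilon)$ and depends on $x_1$ alone. Thus $g_j=(1+o(1))\varepsilon$ whenever $|S(j)|\ge2$. Eqs. 9 and 16 now give, for every non-empty graph and uniformly in these $\alpha$,

$$\log\frac{p(m|D,\alpha)}{p(m_0|D,\alpha)}\le(d_m-d_0)(\gamma-\gamma')\log N+o(\log N)\longrightarrow-\infty.$$

The posterior concentrates on the empty graph $m_0$. By Eq. 18, both $Q_\alpha$ and $\bar Q_\alpha$ are then within $o(\varepsilon)$ of the product distribution $u_0^\alpha$, which is within $O(\varepsilon)$ of $P^\circ$. By Eqs. 15 and 3, their losses equal $\mathrm{KL}(P_N\|u^\alpha_0)+o(\varepsilon^2)\ge I_0(P_N)-o(\varepsilon^2)$. This proves Eq. 12 and its extension to all $\alpha$. Letting $\gamma\uparrow\frac14$ gives Eq. 13. $\square$

### 3.2 Prior Chosen in Advance

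The bound in Eq. 13 is attained without any tuning. Moreover, among priors chosen before seeing the data, it cannot be beaten by changing the prior mean.

**Proposition 2:** *(a) Under the assumptions of Section 2, let $\alpha=aN^\beta$ with fixed $a>0$ and $0\le\beta\le\frac12$. Then*

$$R_N(Q_\alpha)=\Big(\frac{1-\beta}2+o(1)\Big)\frac{\Delta\log N}N.$$

*(b) Keep $\mathcal P$ and $p(m)$ fixed, but use arbitrary non-random scale parameters $\alpha_N>0$ and strictly positive prior means $q_N$, not necessarily products. The learned network still has worst-case risk at least $(\frac14-o(1))\Delta\log N/N$.*

In part (a) we have $|f-u^\alpha|=O(N^{-1/2})$. On regular data, Eqs. 4 and 11 give

$$N\,\mathrm{KL}(f\|Q_\alpha)\le\frac{1-\beta}2\,\Delta\log N+O(\sqrt{\log N}), \tag{19}$$

and Eq. 5 yields the upper bound. The lower bound follows from Proposition 1, applied with exponents decreasing to $\beta$ if $\beta<\frac12$.

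For part (b), we first show that, uniformly over *all* $\alpha>0$ and *all* strictly positive $q$,

$$\log\frac{Z_0(\alpha,q)}{Z_m(\alpha,q)}\le\frac{d_m-d_0}2\log\alpha+O(1). \tag{20}$$

Fix a variable $X_i$, and let $a_{x\pi}=\alpha q(x,\pi)$ be its table of hyper-parameters, with margins $a_x$ and $a_\pi$. Its contribution to the left-hand side is

$$\sum_x\log\Gamma(a_x)+\sum_\pi\log\Gamma(a_\pi)-\log\Gamma(\alpha)-\sum_{x,\pi}\log\Gamma(a_{x\pi}).$$

Insert Eq. 7. The terms $a\log a-a$ add up to $-\alpha$ times a mutual information, which is at most zero. For the terms $\xi$, let $x'$ maximize $a_x$ and fix any $\pi'$. Then

$$\xi(a_{x'})\le\xi(\alpha)+\log|X_i|,\qquad \xi(a_\pi)\le\xi(a_{x'\pi}),\qquad \xi(a_x)\le\xi(a_{x\pi'})\quad(x\ne x').$$

After these cancellations, $(|X_i|-1)(|\Pi_i|-1)$ cells remain. Each contributes $-\xi(a_{x\pi})\le-\xi(\alpha)\le\frac12\log\alpha$. Summing over $i$ proves Eq. 20.

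Fix $0<\gamma<\frac14$ and define $\varepsilon$ as in Eq. 14. By passing to subsequences, we may assume that $q_N$ converges and that $w/\varepsilon$ is either bounded or tends to infinity. Choose a product $P^\circ$ with $\min P^\circ>\eta$ whose single-variable marginals *all* differ from those of $\lim q_N$. Build $h$ from this $P^\circ$ as before. In both cases below we work on the event in Eq. 17.

If $w/\varepsilon\to\infty$, take $P_N=P^\circ$. The learned graph has a variable without parents, whose learned marginal is that of $(1-w)f+wq_N$. Its error is at least a constant times $w$, so the loss divided by $\varepsilon^2$ tends to infinity.

If $w=O(\varepsilon)$, choose $\sigma=\pm1$ with $\sigma\langle h,\,q_N/P^\circ-1\rangle\le0$, and define $P_N$ by

$$(1-w)P_N+wq_N=P^\circ(1+\sigma\varepsilon h).$$

Then $P_N\in\mathcal P$ for large $N$, and $u^\alpha=P^\circ(1+\sigma\varepsilon h)+o(\varepsilon)$. Also $\alpha=O(\sqrt{N\log N})$. By Eqs. 6, 8, 16 and 20, the log Bayes factor of a non-empty graph against the empty graph is at most

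$$(d_m-d_0)\big(\gamma-\tfrac12+\tfrac14+o(1)\big)\log N\longrightarrow-\infty.$$

So the empty graph is selected, and the learned network is $P^\circ+o(\varepsilon)$. By the choice of $\sigma$,

$$\|P_N/P^\circ-1\|^2=\frac{\|\sigma\varepsilon h-w(q_N/P^\circ-1)\|^2}{(1-w)^2}\ge\Delta\varepsilon^2.$$

Eq. 15 shows that the loss is at least $(\gamma-o(1))\Delta\log N/N$. Finally, let $\gamma\uparrow\frac14$. $\square$

### 3.3 Calibrated Scale-Parameter

We turn to the two kinds of calibration used in [9]. Let $\alpha_D$ maximize $\log p(D|\alpha)=\log\sum_mp(m)\,p(D|m,\alpha)$. Let $\alpha_{\rm CV}$ minimize the leave-one-out criterion

$$\mathrm{CV}(\alpha)=-\sum_{k=1}^N\log Q_\alpha^{(-k)}(x^k),$$

where $Q^{(-k)}_\alpha$ is learned, both graph and parameters, without the $k^{\rm th}$ data point $x^k$. Both searches range over $\alpha\ge1/N$, and may return any value that is optimal to within an additive error of $1$. The lower limit keeps $\alpha$ away from zero on degenerate data.

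**Proposition 3:** *Under the assumptions of Section 2,*

$$R_N(Q_{\alpha_D})=\Big(\frac12+o(1)\Big)\frac{\Delta\log N}N,\qquad R_N(Q_{\alpha_{\rm CV}})=\Big(\frac14+o(1)\Big)\frac{\Delta\log N}N.$$

*Marginal likelihood.* Let the data be regular, and write $\alpha=\alpha_D$ and $Q=Q_\alpha$. Up to constant factors, $p(D|\alpha)$ equals $p(D|\hat m(\alpha),\alpha)$, and it is at least the marginal likelihood of a complete graph at any $\alpha'\ge1/N$. Apply Eq. 10 to both. The distribution $u^{\alpha'}$ minimizes $v\mapsto N\,\mathrm{KL}(f\|v)+\alpha'\mathrm{KL}(q\|v)$, so we may bound this minimum by the value at $v=f$. We obtain

$$N\,\mathrm{KL}(f\|Q)+\alpha\,\mathrm{KL}(q\|Q)+d_0\lambda(\alpha)\le\alpha'\,\mathrm{KL}(q\|f)+d_*\lambda(\alpha')+O(1). \tag{21}$$

With $\alpha'=1$ the right-hand side is $O(\log N)$. By the triangle inequality,

$$\min(\alpha,N)\,|f-q|^2=O(\log N). \tag{22}$$

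If $\alpha\le1$, Eq. 21 with $\alpha'=1$ gives $N\,\mathrm{KL}(f\|Q)\le\Delta\lambda(1)+O(1)$. If $\alpha>1$, take $\alpha'=\min(\alpha,N)/\log N$. Then $\alpha'\mathrm{KL}(q\|f)=O(1)$ by Eq. 22, and $\lambda(\alpha')\le\lambda(\alpha)+O(\log\log N)$. Hence $N\,\mathrm{KL}(f\|Q)\le\Delta\lambda(\alpha)+O(\log\log N)$. In both cases the bound is at most $\frac12\Delta\log N+O(\log\log N)$, and Eq. 5 gives the upper bound on the risk.

For the lower bound, take the distributions $P_N$ of Proposition 1. They converge to $P^\circ\ne q$, so Eq. 22 forces $\alpha_D=O(\log N)$ with probability tending to one. Eq. 12 therefore applies for every $\beta\in(0,\frac12]$, and we can let $\gamma\uparrow\frac12$.

*Cross-validation.* The lower bound is Eq. 13. For the upper bound, fix $\alpha$, let $D'$ be $D$ without $x^k$, and let $m$ and $m'$ be the graphs selected on $D$ and $D'$. Then

$$p(m')p(D|m')\le p(m)p(D|m),\qquad p(m')p(D'|m')\ge p(m)p(D'|m).$$

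Dividing gives $p(x^k|D',m')\le p(x^k|D',m)$. The latter is at most $Q_\alpha(x^k)$, since adding $x^k$ to the data raises each of its conditional probabilities. Hence $\mathrm{CV}(\alpha)\ge NH(f)+N\,\mathrm{KL}(f\|Q_\alpha)$ for *every* $\alpha$, and so

$$N\,\mathrm{KL}(f\|Q_{\alpha_{\rm CV}})\le W+1,\qquad W=\mathrm{CV}(\sqrt N)-NH(f)=\sum_k\log\frac{f(x^k)}{Q^{(-k)}_{\sqrt N}(x^k)}. \tag{23}$$

Now fix $\alpha=\sqrt N$ and consider regular data. Call $D$ *stable* if no single deletion changes the selected graph. On stable data, a deletion changes each learned log probability by $O(1/N)$. Eq. 19 then gives $W\le\frac14\Delta\log N+O(\sqrt{\log N})$. On all regular data, Eq. 11 applied to $D'$ gives $|Q_\alpha^{(-k)}-f|=O(\sqrt{\log N/N})$, so $W=O(\sqrt{N\log N})$. By Eqs. 5 and 23, it remains to show that

$$\Pr(D\text{ is regular and not stable})=O(N^{-1/2}). \tag{24}$$

Suppose that $m$ is selected on $D$, and $m'\ne m$ is selected on $D'=D-x$. The predictive distributions of both graphs sum to one, so some configuration $y$ has $p(y|D',m')\ge p(y|D',m)$. Then $m'$ is still preferred to $m$ on $D'+y$. Thus $y\ne x$, and replacing one $x$ by $y$ in $D$ reverses the comparison of $m$ and $m'$.

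Fix $m,m',x,y$, and condition on all cell counts other than $N_x$ and $N_y$. This fixes $s=N_x+N_y$. Let $L(t)$ be the log posterior ratio of $m$ to $m'$ when $N_x=t$. Then

$$e^{L(t)-L(t-1)}=\frac{p(x|D',m)\,p(y|D',m')}{p(y|D',m)\,p(x|D',m')},$$

where $D'$ has counts $t-1$ and $s-t$ in the two cells. Each predictive probability is a product of $n$ ratios of affine functions of $t$. The right-hand side is therefore a ratio of polynomials of degree at most $4n$, both positive on $[1,s]$. It either equals $1$ identically or takes this value at most $4n$ times. So the sequence $L(0),\dots,L(s)$ consists of at most $4n+1$ monotone runs, and the comparison is reversed at no more than $4n+1$ values of $t$.

Conditionally, $N_x$ is binomial with $s$ trials and success probability in $[\eta,1-\eta]$. Regularity requires $s\ge\eta N$, and then each value of $N_x$ has probability $O(N^{-1/2})$. A union bound over $m,m',x,y$ proves Eq. 24. $\square$

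The proposition concerns leave-one-out validation only. We make no claim about a fixed number of folds.

### 3.4 Separate Scale-Parameters

The logarithm arises from using the *same* $\alpha$ for both tasks. To see this, we let the same score select the graph at large values of $\alpha$, and estimate the parameters at a small value.

**Proposition 4:** *Under the assumptions of Section 2, let $M$ be the number of graphs. Let $m$ be a most frequent graph among $\hat m(N),\hat m(2N),\dots,\hat m((2M+1)N)$. The network with graph $m$ and parameters estimated at $\alpha=1$ has worst-case risk $O(1/N)$.*

The graph $m$ is selected at three or more of the values $\alpha=kN$. There $\lambda(\alpha)=O(1)$, so on regular data Eq. 11 gives $I_m(u^{kN})=O(1/N)$. Fix a topological order of $m$. Let $z_i$ be a joint state of all predecessors of $X_i$, and let $\pi_i$ be its restriction to the parents. For $u$ bounded below, the chain rule gives

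$$I_m(u)=\sum_{i,z_i}u(z_i)\,\mathrm{KL}\big(u(X_i|z_i)\,\|\,u(X_i|\pi_i)\big)\asymp\sum_{i,x_i,z_i}\big[u(x_i,z_i)u(\pi_i)-u(x_i,\pi_i)u(z_i)\big]^2.$$

Along $u=(1-w)f+wq$, each bracket is a polynomial of degree at most two in $w$. It is $O(N^{-1/2})$ at three of the fixed points $w=k/(k+1)$. By Lagrange interpolation it is $O(N^{-1/2})$ on all of $[0,1]$. Hence $I_m(u^1)=O(1/N)$, and Eqs. 4 and 5 complete the proof. $\square$

## 4 Example

This section shows that the loss can be much larger when the domain grows and some probabilities are zero. Take a categorical variable with $n+1$ equally likely levels, and code it by $n$ binary indicators. Thus $P$ is uniform on $\{0,e_1,\dots,e_n\}\subset\{0,1\}^n$, where $e_i$ is the $i^{\rm th}$ unit vector. Both $q$ and $p(m)$ are uniform. Constants in this section do not depend on $n$, and TV denotes total variation distance.

Once all levels have been observed, a variable with $k$ parents has $k+2$ non-zero cells in $k+1$ non-empty parent configurations. The *effective number of parameters* of [9] therefore equals $n$ for every graph. So even the limit $\alpha\to0$, which can drive the selection toward either the empty or the complete graph, gives no such control here.

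**Proposition 5:** *In this example, let $n\to\infty$ and $N/n^2\to c\in(0,\infty)$. Let $t$ be the largest solution in $[0,1)$ of $-c\log(1-t)=t\log4$. Then both $\inf_{\alpha>0}\mathrm{KL}(P\|Q_\alpha)$ and $\mathrm{KL}(P\|Q_1)$ converge in probability to*

$$\ell(c)=t+(1-t)\log(1-t), \tag{25}$$

*which is positive exactly when $c<\log4$. With probability tending to one, $\inf_\alpha\mathrm{TV}(P,Q_\alpha)\ge t^2/4-o(1)$. In contrast, the loss of the complete graph with $\alpha=1$ tends to zero in probability whenever $N/(n\log n)\to\infty$.*

For instance, $N=n^2$ gives $t=\frac12$ and a limiting loss of $(1-\log2)/2$.

Let $N_0,N_1,\dots,N_n$ be the counts of $0,e_1,\dots,e_n$. If $N/(n\log n)\to\infty$, Chernoff's bound shows that, with probability tending to one, $N_j=(1+o(1))N/(n+1)$ uniformly in $j$. We work on this event.

*The range $\alpha>N^2$.* Here $w\to1$, so the first two variables in a topological order are asymptotically uniform on their four joint states under $Q_\alpha$. Under $P$ both are zero with probability $1-o(1)$. Hence the loss is at least $\log4-o(1)$, while $\ell(c)\le1<\log4$. The total variation distance is at least $\frac34-o(1)$. From now on let $\alpha\le N^2$.

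*Local scores.* Suppose $X_i$ has $k$ parents, so that its hyper-parameters equal $a=\alpha2^{-k-1}$. Put $k_0=\lceil3\log_2N\rceil$. For $k\ge k_0$ we have $a\le1/N$.

Each parent $X_j$ gives one observed parent configuration, with $N_j$ data points that all have $X_i=0$. Its factor in the marginal likelihood is $\prod_{l=0}^{N_j-1}(l+a)/(l+2a)$. The logarithm of this factor lies between $-\log2-a(1+\log N)$ and $-\log2$.

The remaining observed configuration has all parents zero. It contains $N_i$ ones and $zN_i$ zeros, where $z=(1+o(1))(n-k)$. Its maximal log likelihood is $-N_i\varphi(z)$, where

$$\varphi(z)=(1+z)\log(1+z)-z\log z.$$

We have $0<\varphi'(z)\le1/z$, so $\varphi(z)=\varphi(n-k)+o(1)$. Also $\varphi(z)=\log z+1+O(1/z)$ as $z\to\infty$. For $a\le1$, the factor of this configuration in the marginal likelihood is

$$\frac a2\cdot\frac{(N_i-1)!\,(zN_i-1)!}{(N_i+zN_i-1)!}\,e^{O(\log N)}=a\,e^{-N_i\varphi(z)+O(\log N)}.$$

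For $a>1$ the last expression is still an upper bound, since a marginal likelihood cannot exceed the maximal likelihood.

Fix a small $\delta>0$. Collecting the factors, we find that for $k\le(1-\delta)n$ the log score of $X_i$ is at most

$$\log\alpha-N_i\varphi(n)+n\,\big[G(k/n)+o(1)\big],\qquad G(\kappa)=-c\log(1-\kappa)-\kappa\log4, \tag{26}$$

with equality when $k\ge k_0$. The error is uniform over variables, parent sets and $\alpha\le N^2$. The first two terms do not depend on the parent set. The function $G$ is strictly convex with $G(0)=0$. It is negative on $(0,t)$ and strictly increasing on $[t,1)$. Moreover, $t>0$ exactly when $G'(0)=c-\log4<0$.

*The learned graph.* Number the variables in a topological order of $\hat m(\alpha)$. Then $X_i$ has $b_i=i-1$ predecessors and $k_i$ parents, and its parent set is optimal among all sets of predecessors.

If $b_i\le(t-\delta)n$, then either $k_i<k_0$, or comparison with $k_0$ of its parents gives $G(k_i/n)\ge-o(1)$. In both cases $k_i=o(n)$. If $(t+\delta)n\le b_i\le(1-\delta)n$, comparison with the set of all predecessors gives $G(k_i/n)\ge G(b_i/n)-o(1)$, so $k_i=b_i-o(n)$. Both conclusions are uniform in $i$ and $\alpha$.

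Under $P$, the entropy of one variable given $k$ others is $\varphi(n-k)/(n+1)$. Therefore

$$I_{\hat m(\alpha)}(P)=\frac1{n+1}\sum_i\big[\varphi(n-k_i)-\varphi(n-b_i)\big].$$

Each summand lies between $0$ and $-\log(1-b_i/n)$. So the variables outside the two ranges above contribute $O(\delta\log(1/\delta))+o(1)$. Letting $n\to\infty$ and then $\delta\to0$, we obtain, uniformly in $\alpha\le N^2$,

$$I_{\hat m(\alpha)}(P)\longrightarrow\int_0^t-\log(1-\kappa)\,d\kappa=\ell(c).$$

By Eq. 3 this bounds the loss from below.

*The parameters at $\alpha=1$.* It remains to show that the second term in Eq. 3 vanishes, and we do so for any graph. Given $k$ parents that are all zero, the true probability of $X_i=1$ is $1/(n-k+1)\le\frac12$, and it is estimated with relative error $o(1)$. This configuration has probability $(n-k+1)/(n+1)$, so it contributes $o(1/n)$. The other $k$ configurations together contribute at most $ka/((n+1)\min_jN_j)=o(1/n)$, because $ka\le1$. The sum over all variables is $o(1)$. Thus $\mathrm{KL}(P\|Q_1)\to\ell(c)$. This step needs only $N/(n\log n)\to\infty$, so it also proves the claim about the complete graph.

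*Total variation.* Let $Q=Q_\alpha$ and $\tau=\mathrm{TV}(P,Q)$. By the description of the learned graph, it has $A\ge(t^2/2-o(1))n^2$ non-adjacent pairs $j<i$. For such a pair, the probability under $Q$ that the first two ones occur at $j$ and $i$ is at least

$$Q(e_j)\,Q(X_i=1\,|\,\Pi_i=0)\ge Q(e_j)\,Q(e_i).$$

These events are disjoint, and they are impossible under $P$. Apply $\mathrm{TV}(P\otimes P,Q\otimes Q)\le2\tau$ to the $2A$ ordered pairs. This gives $\tau\ge A/(n+1)^2-\tau$, and hence $\tau\ge t^2/4-o(1)$. $\square$

In total variation, no distribution with a support of this size requires a larger order of $N$. This follows from a standard description-length argument (cf. [1]). Let $P$ be any distribution on at most $s$ points of $\{0,1\}^n$, and take $\alpha=1$. The log likelihood is concave in the parameters, so its value at the posterior mean is at least its posterior expectation. That expectation exceeds the log marginal likelihood by the divergence of the posterior from the prior. Consequently,

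$$\prod_kQ_1(x^k)\ \ge\ p(D|\hat m)\ \ge\ p(D|m_*)\ \ge\ \frac1{N!}\prod_{x:N_x>0}2^{-n}(N_x-1)!\ \ge\ (2^nN)^{-s}e^{-NH(f)}.$$

So $\mathrm{KL}(f\|Q_1)\le s(n\log2+\log N)/N$, while $E\,\mathrm{TV}(P,f)\le\sqrt{s/N}$. For $s=n+1$, Pinsker's inequality gives $E\,\mathrm{TV}(P,Q_1)\to0$ whenever $N/n^2\to\infty$. Proposition 5 shows that no tuning of the scale parameter can improve this quadratic order.

## References

[1] A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–54, 1991.

[2] D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Annals of Statistics*, 22:1947–75, 1994.

[3] E. I. George and D. P. Foster. Calibration and empirical Bayes variable selection. *Biometrika*, 87:731–47, 2000.

[4] D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

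[5] H. Leeb and B. M. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142:201–11, 2008.

[6] M. Scutari. Dirichlet Bayesian network scores and the maximum relative entropy principle. *Behaviormetrika*, 45, 2018. arXiv:1708.00689.

[7] T. Silander, P. Kontkanen, and P. Myllymäki. On sensitivity of the MAP Bayesian network structure to the equivalent sample size parameter. *Conference on Uncertainty in Artificial Intelligence*, 2007. arXiv:1206.5293.

[8] H. Steck. Learning the Bayesian network structure: Dirichlet prior versus data. *Conference on Uncertainty in Artificial Intelligence*, 2008. arXiv:1206.3287.

[9] H. Steck and T. S. Jaakkola. On the Dirichlet prior and Bayesian regularization. *Advances in Neural Information Processing Systems 15*, 2002.

[10] M. Studený, R. Hemmecke, and S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. *European Workshop on Probabilistic Graphical Models*, 2010.

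[11] J. Suzuki. A theoretical analysis of the BDeu scores in Bayesian network structure learning. *Behaviormetrika*, 44, 2017. arXiv:1607.04427.

[12] M. Ueno. Learning networks determined by the ratio of prior and data. *Conference on Uncertainty in Artificial Intelligence*, 2010. arXiv:1203.3521.

[13] M. Ueno. Robust learning Bayesian networks for prior belief. *Conference on Uncertainty in Artificial Intelligence*, 2011. arXiv:1202.3766.

[14] S. van der Pas and P. Grünwald. Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statistica Sinica*, 28, 2018. arXiv:1408.5724.

[15] Y. Yang. Can the strengths of AIC and BIC be shared? *Biometrika*, 92:937–50, 2005.
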